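# Matching the Change-Point Oracle in Non-Stationary Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of every finite partial monitoring game against a fixed action is known. Much less is known when the comparator changes at unknown times, particularly if feedback is costly or rationed. We show that knowing the change points is worth at most a polylogarithmic factor against an oblivious adversary. Our algorithm competes with all partitions of the horizon at once. For segment lengths $n_1,\dots,n_S$, its expected regret is $\tilde{\mathcal O}(\sum_i\sqrt{n_i})$ in locally observable games, $\tilde{\mathcal O}(\sum_i n_i^{2/3})$ in globally observable games, and $\tilde{\mathcal O}(\sum_i\sqrt{Kn_i})$ in $K$-armed adversarial bandits. If only $B$ rounds may be observed, it matches an oracle that also divides these queries optimally among the segments. We prove a lower bound, matching up to logarithms, for every partition and every budget.

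## 1 Introduction

Partial monitoring models sequential decisions in which the agent sees a signal that need not reveal its loss. Examples include bandits, apple tasting, dynamic pricing and prediction with paid labels. The classification theorem [3, 12, 13] states that the minimax regret of a finite game over $T$ rounds is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. Its benchmark is one fixed action. In a changing environment, one would rather cut the horizon into $S$ segments and compete with the best action on each.

However, the segments are rarely known. For adversarial bandits, Zhang [21] recently obtained regret $\tilde{\mathcal O}(\sqrt{KST})$ without knowing $S$, answering the oblivious case of a question of Auer, Gajane and Ortner [2]. That algorithm observes the loss of each action it plays. In a general game the agent may have to pay even to learn whether an experiment helped. To our knowledge, the following question has remained open.

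> *Can the optimal switching regret of every finite partial monitoring game be attained without knowing the number of switches?*

A bound in terms of $S$ also ignores the segment lengths. An oracle that knows the change points pays little for short segments. Under a query budget it has a second advantage: it can concentrate its queries where changes are frequent. By contrast, the constrained-feedback algorithm of Li and Li [15] spends its budget at a nearly constant pace. This raises a stronger question.

> *Can a prior-free algorithm match an oracle that knows every change point and divides the query budget optimally?*

We answer both questions affirmatively, up to logarithmic factors.

| Paper | Setting | Prior-free | Query budget | Regret, up to logarithms |
|---|---|---|---|---|
| Auer et al. [1] | Adversarial bandits | ✗ | ✗ | $\sqrt{KST}$ |
| Suk and Kpotufe [19] | Stochastic bandits | ✓ | ✗ | $\sum_i\sqrt{Kn_i}$ |
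| Li and Li [15] | Stochastic bandits | ✓ | ✓ | $T(KV_T/B)^{1/3}$ |
| Zhang [21] | Adversarial bandits | ✓ | ✗ | $\sqrt{KST}$ |
| **This work** | Adversarial bandits | ✓ | ✓ | $\sum_i\sqrt{Kn_i}+\sqrt{KW^3/B}$ |
| **This work** | Locally observable games | ✓ | ✓ | $\sum_i\sqrt{n_i}+\sqrt{W^3/B}$ |
| **This work** | Globally observable games | ✓ | ✓ | $W+\sqrt{W^3/B}$ |

*Table 1: The $n_i$ are segment lengths, $W=\sum_i n_i^{2/3}$, and $V_T$ is the variation of the mean rewards. In [19] the segments lie between significant shifts.*

Our contributions are as follows.

• **The LaQue algorithm.** We build on the central idea of [15]: learn in randomly scheduled query instances at many scales, and reuse the resulting policy in rounds where it receives no feedback. We impose this restriction deliberately, even when feedback is free. Two difficulties must be overcome.

▷ *Paying for exploration.* A fixed schedule cannot concentrate on a short volatile period. We let successful instances finance further ones.

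▷ *Recovering the whole regret.* That search recovers only a small fraction of the regret. We stack many feedback-constrained learners, each improving on the policy of the previous one.

• **A lower bound for every partition.** We show that even the oracle incurs our bound, up to the logarithmic factor.

## 2 Model and Problem Formulation

**Games with constrained feedback.** A game has $K\ge2$ actions, an outcome set $\mathcal X$, a known loss $\ell(a,x)\in[0,1]$ and a known signal $\Phi(a,x)$. An adversary fixes $x_1,\dots,x_T$ in advance. We write $\ell_t(a)=\ell(a,x_t)$ and extend $\ell_t$ linearly to distributions.

In round $t$ the agent chooses an action $A_t$ and decides whether to query. It sees $\Phi(A_t,x_t)$ only if it queries. At most $B$ queries are allowed, where $T$ and $B\in[T]$ are known. The usual model is the case $B=T$. A game is *finite* if $\mathcal X$ is finite. In the *bandit game*, $\mathcal X=[0,1]^K$ and $\ell(a,x)=\Phi(a,x)=x_a$.

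**Observability.** We follow the definitions in [14]. In a finite game, let $\boldsymbol\ell_a=(\ell(a,x))_{x\in\mathcal X}$. The *cell* $C_a$ is the set of outcome distributions under which $a$ is optimal. Let $\Pi$ contain one action for each distinct loss vector whose cell has full dimension. These cells cover the simplex. Distinct $a,b\in\Pi$ are *neighbors* if $\dim(C_a\cap C_b)=|\mathcal X|-2$.

The game is *globally observable* if every ordered pair $e=(a,b)$ of neighbors has a function $f_e$ with
$$\sum_{c\in[K]}f_e(c,\Phi(c,x))=\ell(a,x)-\ell(b,x)\qquad\text{for all }x.\tag{1}$$
It is *locally observable* if, in addition, $f_e(c,\cdot)$ can be taken to vanish unless $\boldsymbol\ell_c$ lies on the line segment between $\boldsymbol\ell_a$ and $\boldsymbol\ell_b$.

If $|\Pi|=1$, one action is always optimal. If the game is not globally observable, linear regret is unavoidable. We therefore consider three cases, described by parameters $(d,\chi)$:

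- the bandit game, with $(d,\chi)=(K,0)$;
- locally observable finite games with $|\Pi|\ge2$, with $(d,\chi)=(1,0)$;
- globally but not locally observable finite games, with $(d,\chi)=(1,1)$.

Unspecified constants are absolute for bandits and depend only on the game otherwise.

**Regret.** For a partition $\mathcal P$ of $[T]$ into intervals $I_1,\dots,I_S$ of lengths $\mathbf n=(n_1,\dots,n_S)$, define
$$\mathcal R_T(\mathcal P)=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\sum_{i=1}^S\min_a\sum_{t\in I_i}\ell_t(a).$$

**The oracle rate.** For $\beta\ge1$ and a query rate $\gamma\in(0,1]$, let
$$\phi_\beta(n,\gamma)=\min\Big\{n,\ \sqrt{\beta n/\gamma}+\chi\gamma n\Big\},\qquad\phi_\beta(n,0)=n.$$
The square root is the estimation error, and $\chi\gamma n$ is the cost of playing informative actions. Optimizing the rates gives
$$\Psi_\beta(\mathbf n,B)=\min\Big\{\sum_i\phi_\beta(n_i,\gamma_i):\ \gamma_i\in[0,1],\ \sum_i\gamma_in_i\le B\Big\}.$$
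Our target is $\Psi_d(\mathbf n,B)$.

## 3 Prior-free Algorithm for Partial Monitoring

### 3.1 Motivation and Challenges

• **Queries must follow the changes.** Frequent exploration is affordable near many change points, but not inside a long segment. Since the agent cannot tell these cases apart, it explores more only after making gains that cover the expense.

• **The target must not react to the search.** We search for windows on which a reference policy performs badly. The analysis needs those windows to be independent of the search's randomness. The reference must therefore ignore the feedback that the search collects.

• **The reference needs rounds of its own.** Playing an inferior reference is costly. We therefore give weaker policies geometrically fewer rounds.

### 3.2 The LaQue Algorithm

**Overview.** A *probe* tries to improve on a reference policy within one window. The subroutine SeQue (self-financed queries) decides which windows to probe. LaQue (layered queries) stacks copies of SeQue.

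A *task* is a fixed sequence of pairs $(x_t,q_t)$, where the reference distribution $q_t$ is revealed before round $t$. On a task, or on a window of it, define
$$\mathrm{Gain}=\sum_t\big(\ell_t(q_t)-\ell_t(A_t)\big),\qquad \mathrm{Adv}=\max_a\sum_t\big(\ell_t(q_t)-\ell_t(a)\big).$$

In a finite game the cells of $\Pi$ cover the simplex. By the minimax theorem, each action is thus weakly dominated, on all outcomes, by a fixed mixture over $\Pi$. Substituting these mixtures turns any $q$ into a distribution $\bar q$ on $\Pi$ with $\ell_t(\bar q)\le\ell_t(q)$. For bandits, put $\Pi=[K]$ and $\bar q=q$.

Let $L=\lceil\log_2(8KT)\rceil$. Appendix C proves the following lemma.

**Lemma 3.1 (Probes).** *There are $1\le H=\mathcal O(1)$ and $d\le\beta=\mathcal O(dL^2)$ with the following property. Let $n\le T$ and $\varepsilon=\phi_\beta(n,\gamma)<n$. For references supported on $\Pi$, there is an $n$-round procedure $\mathrm{Probe}(n,\gamma)$ that queries each round with conditional probability $\gamma$ and reports a number $Y\ge0$, such that:*

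*(P1) $\mathbb E[\mathrm{Gain}]\ge\mathbb E[Y]-\varepsilon$. If the task ends before $n$ rounds, then $\mathbb E[\mathrm{Gain}]\ge-\varepsilon$.*

*(P2) On a complete window, $Y\ge\mathrm{Adv}/H-\varepsilon$ with probability at least $1-1/(4T)$.*

Let $\sigma$ be the least power of two with $\sigma\ge24L$. The remaining parameters are
$$\Gamma=2L^3\sigma^2,\qquad\kappa=\frac1{512HL^3},\qquad J=\Big\lceil\frac{4L}\kappa\Big\rceil,\qquad\gamma_0=\frac B{4T},\qquad\rho_k=\min\{1,2L^22^{-k}\}.$$

#### 3.2.1 The SeQue Subroutine

SeQue draws a window length and a price $\lambda$ for querying above the rate $\gamma_0$. The priced cost of an $n$-round probe is
$$c(n)=\min_{\gamma\in[0,1]}\big\{\phi_\beta(n,\gamma)+\lambda n(\gamma-\gamma_0)_+\big\},\qquad c_m=c(2^m).\tag{2}$$

**Algorithm 1: SeQue**, for a task of at most $T$ rounds.

1. Draw $m\in\{0,\dots,\lfloor\log_2T\rfloor\}$ and $z\in\{1,2,4,\dots,2^{L-1}\}$ independently and uniformly. Set $\lambda=4J\Gamma z/B$.
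2. If $c_m=2^m$, always play from $\bar q_t$ and never query. Otherwise let $\gamma$ attain $c_m$ in (2).
3. Cut time into $M=\lceil T/2^m\rceil$ windows of length $2^m$. Let $k^*$ be the least $k\ge0$ with $\sigma^24^k\ge M$. For each $0\le k\le k^*$, group the windows into consecutive *level-$k$ blocks* of $\sigma^24^k$ windows.
4. The single level-$k^*$ block is *funded* from the start. A block of level $k<k^*$ becomes funded once it contains $2^k$ successes.
5. For each window $i$:
   - Draw $U_i$ uniformly from $[0,1]$.
   - Run $\mathrm{Probe}(2^m,\gamma)$ with reference $\bar q_t$ if, for some $k$, the level-$k$ block of $i$ is funded and $U_i\le\rho_k$. Launch at most $\lfloor\Gamma z/c_m\rfloor$ probes in total.
   - If no probe is launched, play from $\bar q_t$ without querying.
   - A completed probe with $Y\ge3\Gamma c_m$ is a *success*.

#### 3.2.2 The LaQue Framework

**Algorithm 2: LaQue.**

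1. Layer $0$ always plays action $1$ and never queries. Layers $1,\dots,J$ are copies of SeQue with independent randomness. Choose probabilities $w_j\propto(1+\kappa/2)^j$ for $0\le j\le J$.
2. For $t=1,\dots,T$:
   - Let $q_t^0$ be the point mass on action $1$. For $j=1,\dots,J$, let $q_t^j$ be the law of the action that layer $j$ would play next, given its current state and the reference $q_t^{j-1}$.
   - Draw $Z_t\sim w$ independently. Layer $Z_t$ plays the round, with reference $q_t^{Z_t-1}$ if $Z_t\ge1$.
   - Only that layer sees any feedback and advances its clock.
3. *Guard:* if a query would exceed the budget, play action $1$ without querying in all remaining rounds.

## 4 Main Theoretical Result

**Theorem 4.1.** *In each of the three cases of Section 2, LaQue makes at most $B$ queries. For every outcome sequence and every partition $\mathcal P$, with lengths $\mathbf n$,*
$$\mathcal R_T(\mathcal P)\le\mathcal O\big(\log^{16}(KT)\big)\cdot\Psi_d(\mathbf n,B).$$

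The bounds in Table 1 follow by taking $\gamma_i=\min\{1,Bn_i^{-1/3}/W\}$ when $\chi=0$, and $\gamma_i=n_i^{-1/3}\min\{1,B/W\}$ when $\chi=1$.

For $B=T$, take $\gamma_i=1$ or $\gamma_i=n_i^{-1/3}$, respectively. This gives $\tilde{\mathcal O}(\sum_i\sqrt{dn_i})$ and $\tilde{\mathcal O}(W)$. By concavity, these are at most $\tilde{\mathcal O}(\sqrt{dST})$ and $\tilde{\mathcal O}(S^{1/3}T^{2/3})$, for all $S$ at once.

**Remark 4.2.** The improvement is polynomial even for two-armed bandits.

- Take $B=T$, with $T^{1/3}$ segments of length $T^{1/3}$ and one long segment. Our bound is $\tilde{\mathcal O}(\sqrt T)$, whereas $\sqrt{ST}$ has order $T^{2/3}$.
- Take $B=\sqrt T$, with $T^{1/3}$ segments of length $\sqrt T$ followed by one long segment. Our bound is $\tilde{\mathcal O}(T^{3/4})$. An algorithm limited to $\mathcal O(tB/T)$ queries by round $t$ has worst-case regret $\Omega(T^{5/6})$. This follows from Theorem 5.1 on the short segments, with zero losses afterwards.

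**Remark 4.3.** Suppose the outcomes are independent and the mean loss vectors have total variation $V_T$ in the maximum norm. With $S$ nearly equal segments, the best segment-wise comparator loses at most $2V_T\lceil T/S\rceil$ to the best mean action of each round. Optimizing $S$ gives the prior-free dynamic regret
$$\tilde{\mathcal O}\Big(T\sqrt{d/B}+T(dV_T/B)^{1/3}+\chi\big(T^{2/3}+V_T^{1/4}T^{3/4}\big)\Big).$$

### 4.1 Proof Outline

Fix the outcomes and the partition. Let $u_t$ be a best action of the segment containing $t$, and write $\Psi=\Psi_\beta(\mathbf n,B)$. The theorem follows from three lemmas, proved in Appendix B.

#### 4.1.1 Feasibility of LaQue

**Lemma 4.4 (Budget).** *LaQue makes at most $B$ queries. Removing the guard changes its expected loss by at most $4\Psi$.*

From now on we analyze the algorithm without the guard.

#### 4.1.2 Regret Decomposition

Let $r_j=\mathbb E\sum_{t=1}^T(\ell_t(q_t^j)-\ell_t(u_t))$ be the regret of layer $j$'s policy over all rounds. For $j\ge1$, let
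$$R_j=\sum_{t:Z_t=j}\big(\ell_t(q_t^{j-1})-\ell_t(u_t)\big),$$
and let $\mathrm{Gain}_j$ be the gain of layer $j$ on its own rounds.

**Lemma 4.5 (Layers).** *The regret equals $\sum_{j=0}^Jw_jr_j$. For $j\ge1$,*
$$\mathbb E[R_j]=w_jr_{j-1},\qquad\mathbb E[\mathrm{Gain}_j]=w_j(r_{j-1}-r_j).$$
*Conditional on $Z_1,\dots,Z_T$ and on the randomness of the lower layers, layer $j$ runs SeQue on a fixed task.*

#### 4.1.3 Bounding Total Regret

**Lemma 4.6 (Improvement).** *Split a task into consecutive, possibly empty, segments of lengths at most $n_1,\dots,n_S$. Let $u$ be constant on each, and let $R=\sum_t(\ell_t(q_t)-\ell_t(u_t))$. Then SeQue satisfies*
$$\mathbb E[\mathrm{Gain}]\ge\kappa R-\Xi\Psi,\qquad\text{where }\ \Xi=15\Gamma+\frac{\Gamma\sqrt{J\Gamma}}{2L^2}.$$

*Proof of Theorem 4.1.* Apply Lemma 4.6 conditionally to layer $j$ and take expectations. By Lemma 4.5,
$$w_jr_j\le(1-\kappa)w_jr_{j-1}+\Xi\Psi=(1-\kappa)(1+\kappa/2)\,w_{j-1}r_{j-1}+\Xi\Psi.$$
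The factor $(1-\kappa)(1+\kappa/2)$ lies in $(0,1-\kappa/2]$. Also $w_0\le e^{-\kappa J/4}\le1/T$, so $w_0r_0\le1\le\Psi$. Induction gives $w_jr_j\le2\Xi\Psi/\kappa$ for every $j$. With Lemma 4.4,
$$\mathcal R_T(\mathcal P)\le\big(2(J+1)\Xi/\kappa+4\big)\Psi.$$
Finally, $J=\mathcal O(L^4)$, $1/\kappa=\mathcal O(L^3)$ and $\Xi=\mathcal O(L^{15/2})$, while $\Psi\le\sqrt{\beta/d}\,\Psi_d=\mathcal O(L)\Psi_d$. ∎

## 5 Lower Bound

**Theorem 5.1.** *Fix one of the three cases of Section 2, a budget $B$ and a partition $\mathcal P$ with lengths $\mathbf n$. For every algorithm, even one that knows $\mathcal P$, some outcome sequence gives*
$$\mathcal R_T(\mathcal P)\ge\Omega\big(\Psi_d(\mathbf n,B)\big).$$

The oracle may move queries between segments in response to what it sees, so a lower bound for a fixed allocation is not enough. We charge a price per query and bound regret plus payments on each segment. We then choose the price so that the whole budget is worth half of that bound. Appendix D gives the proof.

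**Remark 5.2.** With $B=T$ and nearly equal segments, Theorems 4.1 and 5.1 extend the classification theorem to an unknown number of switches. The optimal rate is $\tilde\Theta(\sqrt{ST})$ in nontrivial locally observable games, and $\tilde\Theta(S^{1/3}T^{2/3})$ in games that are only globally observable.

## Limitations and Future Work

The logarithmic exponent is large and has not been optimized. For bandits with equal segments and no budget, the bound of [21] has fewer logarithms. Our guarantee is in expectation, and its dependence on a general finite game is not sharp. The restriction to oblivious adversaries is necessary already for bandits [16]. Whether any logarithmic loss relative to the oracle is needed remains open.

## Appendix A: Related Work

**Unknown non-stationarity.** Random exploration at many scales was developed for stochastic problems [2, 20]. Stochastic bandits admit bounds in terms of phase lengths [19], and Borda dueling bandits admit prior-free $T^{2/3}$ rates [18]. With full information, bounds for all partitions follow from strongly adaptive regret, but strong adaptivity is impossible for bandits [10].

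The closest work is Zhang [21]. It also looks for local improvements on dyadic intervals, separates learning and testing rounds at random, and uses gains to pay for faster adaptation. Its gains raise a single global learning rate. Our local funding rule and layered construction give the dependence on individual segment lengths, and they apply beyond bandit feedback.

**Constrained feedback.** Li and Li [15] bound the regret of unobserved rounds by a multiple of the regret of query rounds, plus a drift term. Lemma 4.5 uses this principle between layers. Random subsampling, as in [8], removes the drift term. Chen et al. [9] compete with a domain-aware label allocation in regression, using a grid of query intensities similar to our grid of prices. The single-segment bandit bound in Appendix D is the paid-observation bound of [17].

**Other ingredients.** Chaining weak learners is the idea of online boosting [4, 6]. The reduction to neighboring actions follows Foster and Rakhlin [11]. Our finite-game probe adapts the comparison probing of Cesa-Bianchi et al. [7] to subsampled estimates.

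## Appendix B: Proofs for Theorem 4.1

### B.1 The Cost Function

**Lemma B.1.** *For every $z$, the following hold.*

*(a) The functions $c(n)$ and $c(n)/\sqrt n$ are nondecreasing, $c$ is subadditive, and $c(1)=1$.*

*(b) $c(T)\le4\Psi$ and $\Psi\ge\max\{1,T/(2\sqrt B)\}$.*

*(c) $P:=\sum_ic(n_i)\le2\sqrt{J\Gamma}\,\Psi+z$.*

*Proof.* (a) The function $c$ is an infimum of functions $a\sqrt n+a'n$ with $a,a'\ge0$. This gives both monotonicity claims. It also shows that $c(n)/n$ is nonincreasing, which implies subadditivity. Since $\beta\ge1$, we have $\phi_\beta(n,\gamma)\ge1$ for $n\ge1$. Hence $c(1)=1$, and also $\Psi\ge1$.

(b) Let $(\gamma_i)$ attain $\Psi$. Consider the segments with $\phi_\beta(n_i,\gamma_i)<n_i$. If their total length is at most $T/2$, then $\Psi\ge T/2$ and both claims hold.

Otherwise let $B'\le B$ be the sum of $\gamma_in_i$ over these segments. Each has $\sqrt{n_i/\gamma_i}\ge n_i/\sqrt{B'}$, so
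$$\Psi\ge\tfrac T2\sqrt{\beta/B'}+\chi B'\ge T/(2\sqrt B).$$
The rate $B'/(4T)\le\gamma_0$ in (2) gives $c(T)\le2T\sqrt{\beta/B'}+\chi B'/4\le4\Psi$.

(c) Use the rates $\gamma_i/(4J\Gamma)$ in (2). Each term $\phi_\beta$ grows by a factor of at most $2\sqrt{J\Gamma}$. The price terms sum to at most $\lambda B/(4J\Gamma)=z$. ∎

### B.2 Total Used Queries (Proof of Lemma 4.4)

The guard enforces the budget, so consider the run without it. Let $p_t$ be the rate of the probe playing round $t$, or zero if there is none.

By (2), every probe satisfies $2^m(\gamma-\gamma_0)_+\le c_m/\lambda$. A layer launches at most $\Gamma z/c_m$ probes. Its rounds therefore contribute at most $\Gamma z/\lambda=B/(4J)$ to $\sum_t(p_t-\gamma_0)_+$. On every sample path,
$$\sum_tp_t\le\gamma_0T+B/4=B/2.$$

Let $Q_t$ count the queries up to round $t$. Then $2^{Q_t}\exp(-\sum_{s\le t}p_s)$ is a supermartingale, so $\Pr(Q_T>B)\le2^{-B}e^{B/2}\le e^{-B/6}$. The runs with and without the guard agree outside this event. By Lemma B.1(b), their expected losses differ by at most $Te^{-B/6}\le2T/\sqrt B\le4\Psi$. ∎

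### B.3 Regret Decomposition (Proof of Lemma 4.5)

All distributions $q_t^j$ are determined before $Z_t$ is drawn. Given the past and $Z_t=j$, the action has law $q_t^j$. Taking conditional expectations in each round proves the three identities.

By induction on $j$, the sequence $(q_t^j)_t$ depends only on $Z$, the fixed outcomes, and the randomness of layers $1,\dots,j$. The stated conditioning thus fixes the rounds and references of layer $j$. It does not affect that layer's own randomness. ∎

### B.4 The Self-Financed Search

Fix a task with references supported on $\Pi$, and fix $(m,z)$ with $c_m<2^m$. Draw each window's probe randomness independently in advance. Whether a window would succeed if probed is then defined for all windows.

Let $N_p$ and $N_s$ count probes and successes. Call a set $G$ of complete windows *clustered* if, for every $k<k^*$, it meets at most $2|G|/(\sigma2^k)$ level-$k$ blocks.

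**Lemma B.2.** *(a) $\mathbb E[N_p]\le\Gamma(\mathbb E[N_s]+\sqrt M)$.*

*(b) Let $G$ be a fixed clustered set, each of whose windows has $\mathrm{Adv}\ge4H\Gamma c_m$. If the cap on the number of probes is removed, then $N_s\ge|G|/12-\sqrt M$ with probability at least $1/2$.*

*Proof.* (a) Given the past, a window is probed with probability at most the sum of $\rho_k$ over its funded blocks. We add these bounds over all windows.

For $k<k^*$, at most $N_s/2^k$ level-$k$ blocks are ever funded. Each contributes at most $\sigma^24^k\rho_k\le2L^2\sigma^22^k$. Since $k^*<L$, these levels contribute at most $\Gamma N_s$. The top block contributes $M\rho_{k^*}\le2L^2\sigma\sqrt M\le\Gamma\sqrt M$, because $\sqrt M\le\sigma2^{k^*}$.

(b) **Step 1: Trimming.** Define
$$d_k=\lceil2^k/L\rceil,\qquad h_0=1,\qquad h_{k+1}=2h_k+d_k.$$
For $k\le L$ we have $h_k/2^k=1+\sum_{j<k}d_j/2^{j+1}\le3$.

Put $G_0=G$. For $k<k^*$, obtain $G_{k+1}$ by deleting the last $h_{k+1}$ elements of $G_k$ in each level-$k$ block, or all of them if there are fewer. As $G$ is clustered, each level deletes at most $12|G|/\sigma$ elements. Hence $|G_{k^*}|\ge|G|/2$.

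**Step 2: A good event.** Consider two conditions.

- Every window of $G$ would succeed if probed. By (P2) and $\varepsilon\le c_m$, this fails with probability at most $1/4$.
- For every $k\le k^*$, any $d_k$ consecutive elements of $G_k$ include one with $U_i\le\rho_k$. For a given run of elements, the failure probability is zero if $\rho_k=1$, and at most $e^{-\rho_kd_k}\le e^{-2L}$ otherwise. The total is at most $LTe^{-2L}\le1/4$.

Assume that both conditions hold.

**Step 3: One success leads to many.** We prove the following claim by induction on $k\le k^*$.

*If $i\in G_k$ is probed, then some interval $[i,i']$ inside its level-$k$ block contains at least $2^k$ successes and at most $h_k$ elements of $G_k$.*

For $k=0$, take $i'=i$. Now let $i\in G_{k+1}$ be probed, and let $D$ be its level-$k$ block. The claim for $k$ gives an interval $[i,i']\subseteq D$, after which $D$ is funded.

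Since $i$ survived the trimming, at least $h_{k+1}$ elements of $G_k$ follow it in $D$. At least $d_k$ of them follow $i'$. One of the first $d_k$ of these, say $j$, has $U_j\le\rho_k$ and is probed. The claim for $k$ gives a second interval $[j,j']\subseteq D$.

The interval $[i,j']$ contains at least $2^{k+1}$ successes. It contains at most $2h_k+d_k=h_{k+1}$ elements of $G_k$, and hence of $G_{k+1}$. This proves the claim.

**Step 4: Repetition.** The top block is always funded. Whenever $d_{k^*}$ elements of $G_{k^*}$ remain, one of the next $d_{k^*}$ is probed. The claim then supplies $2^{k^*}$ new successes. This uses at most $d_{k^*}+h_{k^*}\le6\cdot2^{k^*}$ elements. Therefore
$$N_s\ge2^{k^*}\Big\lfloor\frac{|G_{k^*}|}{6\cdot2^{k^*}}\Big\rfloor\ge\frac{|G|}{12}-2^{k^*}.$$
Minimality of $k^*$ gives $2^{k^*}\le\sqrt M$. ∎

### B.5 Large Regret Produces a Clustered Set

Put $\Lambda=4H\Gamma$.

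**Lemma B.3.** *In the setting of Lemma 4.6, fix $z$ and suppose $R\ge16\Lambda LP$. Then some scale $m$ has $c_m<2^m$ and a clustered set $G$ such that $|G|c_m\ge R/(5\Lambda L)$ and every window of $G$ has $\mathrm{Adv}>\Lambda c_m$.*

*Proof.* Let $N$ be the length of the task. Consider the dyadic intervals of length at most $T$ that meet $[N]$. Call such an interval $D$

- *mixed* if it is not contained in one segment;
- *rich* if it is contained in one segment and $\sum_{t\in D}(\ell_t(q_t)-\ell_t(u_t))>\Lambda c(|D|)$;
- *live* if it and all its ancestors in this family are mixed or rich.

Let $v_m$ count the live intervals of length $2^m$. Choose $m$ to maximize $v_mc_m$, and call the maximum $F$.

No singleton is live, since $c(1)=1$. The maximal non-live intervals are neither mixed nor rich, and they partition $[N]$. Each is a child of a live interval or one of at most two roots. Also $c(T)\le P$ by subadditivity. Summing the regret over these intervals gives $R\le2\Lambda P+2\Lambda LF$. Hence
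$$F\ge\frac{7R}{16\Lambda L}\ge7P.$$

Next we count the mixed intervals of length $2^m$. At most one extends past $N$, and it has $c_m\le P$. For each other one, $c_m$ is at most the sum of $c(n_i)$ over the segments it meets. A segment meets at most two mixed intervals of this length. Their number, multiplied by $c_m$, is therefore at most $3P$.

Let $G$ consist of the live rich intervals of length $2^m$. Then
$$|G|c_m\ge F-3P\ge F/2\ge R/(5\Lambda L).$$
In particular a rich window exists, which forces $c_m<2^m$.

Finally, let $k<k^*$. A level-$k$ block is a dyadic interval of length $2^{m'}=2^m\sigma^24^k\le T$. If it meets $G$, it is live. By Lemma B.1(a), the number of such blocks is at most
$$\frac F{c_{m'}}\le\frac{2|G|c_m}{c_{m'}}\le\frac{2|G|}{\sigma2^k}.\qquad∎$$

### B.6 Proof of Lemma 4.6

Replacing $q_t$ by $\bar q_t$ lowers $\mathrm{Gain}$ and $R$ by the same nonnegative amount. Since $\kappa\le1$, we may assume the references are supported on $\Pi$.

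**Every draw is safe.** Condition on $(m,z)$. If $c_m=2^m$, the expected gain is zero. Otherwise, Lemma B.1 gives $c_m\sqrt M\le\sqrt2\,c(T)\le6\Psi$. The decision to probe a window is independent of that probe's randomness. By (P1) and Lemma B.2(a),
$$\mathbb E[\mathrm{Gain}]\ge c_m\,\mathbb E[3\Gamma N_s-N_p]\ge c_m\,\mathbb E[\Gamma N_s+N_p]-12\Gamma\Psi.\tag{3}$$
Thus every draw has expected gain at least $-12\Gamma\Psi$.

Let $R_0=64\Lambda L\sqrt{J\Gamma}\,\Psi$, so that $\Xi\Psi=15\Gamma\Psi+\kappa R_0$. If $R<R_0$, the lemma follows.

**One draw is profitable.** Suppose $R\ge R_0$. Since $R\le T$, the grid contains a value $z$ with
$$\frac R{64\Lambda L}<z\le\frac R{32\Lambda L}.$$
Lemma B.1(c) gives $P\le R/(16\Lambda L)$. Take $m$ and $G$ from Lemma B.3, and condition on this pair $(m,z)$.

Couple the capped and uncapped searches through the same randomness. Either they coincide, or the capped search has $N_p=\lfloor\Gamma z/c_m\rfloor$. On the event of Lemma B.2(b), the capped search therefore satisfies
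$$c_m(\Gamma N_s+N_p)\ge\Gamma\min\Big\{\frac{|G|c_m}{12},z\Big\}-\Gamma c_m\sqrt M\ge\frac R{256HL}-6\Gamma\Psi.$$
That event has probability at least $1/2$, and the left side is always nonnegative. By (3), this draw has expected gain at least $R/(512HL)-15\Gamma\Psi$.

The pair is drawn with probability at least $L^{-2}$. Averaging over all pairs gives $\mathbb E[\mathrm{Gain}]\ge\kappa R-15\Gamma\Psi$. ∎

## Appendix C: Construction of the Probes (Proof of Lemma 3.1)

The condition $\varepsilon<n$ implies $\gamma n>\beta$ and $\varepsilon=\sqrt{\beta n/\gamma}+\chi\gamma n$. Both probes query according to independent coins $\xi_t\sim\mathrm{Ber}(\gamma)$.

We use the following consequence of Bernstein's inequality. Take at most $n$ independent variables, each bounded in absolute value by $V/\gamma$ and with second moment at most $V^2/\gamma$. If $\gamma n\ge L$, then with probability at least $1-1/(16T^2)$,
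$$\text{their sum is at least its mean minus }\mathcal O\big(V\sqrt{nL/\gamma}\big).\tag{4}$$

### C.1 Bandits

Take $H=2$ and $\beta=CKL$ for a large absolute constant $C$.

We use Exp4.P [5, Theorem 2]. Suppose it has $N$ experts, one of them uniform, and a horizon $s\ge K\ln(N/\delta)$. With probability at least $1-\delta$, its total loss exceeds that of every expert by at most $6\sqrt{Ks\ln(N/\delta)}$. Our experts are the $K$ arms, the uniform distribution and the reference. We set $s=\lceil\gamma n\rceil$ and $\delta=1/(16T^2)$.

In each round, draw an independent uniform sign $\zeta_t$. If $\zeta_t=1$, play from $q_t$. Otherwise play from the current distribution $p_t$ of Exp4.P. Update Exp4.P only when $\xi_t=1$ and $\zeta_t=-1$, and freeze it after $s$ updates. Report $Y=X_+$, where
$$X=\frac1\gamma\sum_t\xi_t\zeta_t\ell_t(A_t).$$
The $t$-th summand and the gain in round $t$ both have conditional mean $\frac12(\ell_t(q_t)-\ell_t(p_t))$. Hence $\mathbb E[X]=\mathbb E[\mathrm{Gain}]$.

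By Chernoff's bound, more than $s$ update rounds occur with probability at most $e^{-\gamma n/6}\le\delta$. Otherwise, condition on the coins and apply the Exp4.P guarantee, padding with zero-loss rounds. With probability at least $1-\delta$, every expert $(v_t)$ satisfies
$$X\ge\sum_t\frac{\xi_t}\gamma\Big(\mathbb 1\{\zeta_t=1\}\ell_t(A_t)-\mathbb 1\{\zeta_t=-1\}\ell_t(v_t)\Big)-\mathcal O\big(\sqrt{KnL/\gamma}\big).$$
Unconditionally, these summands are independent, with means $\frac12(\ell_t(q_t)-\ell_t(v_t))$. Apply (4) to the reference and to the best arm. For large $C$, with probability at least $1-1/(4T^2)$,
$$X\ge\tfrac12\max\{\mathrm{Adv},0\}-\varepsilon/2.$$
This proves (P2).

Since $|X|\le n/\gamma\le T^2$, we also get $\mathbb E[Y]-\mathbb E[X]\le\varepsilon/2+1/4\le\varepsilon$. This proves (P1). The same argument applies to a shortened window. ∎

### C.2 Finite Games

Let $E$ be the set of ordered pairs of neighbors. Take $\beta=CL^2$ for a large constant $C$.

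**Step 1: Neighbors suffice.** Fix $a\in\Pi$, and consider a facet of $C_a$ that is not on the boundary of the simplex. Its relative interior is covered by the other closed cells of $\Pi$. One of them, say $C_b$, meets it in dimension $|\mathcal X|-2$. So $b$ is a neighbor, and the facet's inequality is $(\boldsymbol\ell_a-\boldsymbol\ell_b)\cdot\nu\le0$.

The cone over $C_a$ is therefore defined by $\nu\ge0$ and the neighbor inequalities. On this cone, $(\boldsymbol\ell_a-\boldsymbol\ell_u)\cdot\nu\le0$ for every action $u$. Farkas' lemma gives numbers $y^u_{ab}\ge0$ with
$$\boldsymbol\ell_a-\boldsymbol\ell_u\le\sum_{b:(a,b)\in E}y^u_{ab}(\boldsymbol\ell_a-\boldsymbol\ell_b)\quad\text{coordinatewise.}\tag{5}$$
Set $H=K|E|^2\max\{1,\max_{u,a,b} y^u_{ab}\}$.

**Step 2: The procedure.** For $e=(a,b)$, let $M_e$ be the set of actions whose loss vectors lie on the segment between $\boldsymbol\ell_a$ and $\boldsymbol\ell_b$. The uniform distribution on $M_e$ has loss vector $\boldsymbol\ell_a-\theta_e(\boldsymbol\ell_a-\boldsymbol\ell_b)$, with $\theta_e\in[1/K,1]$.

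Let $N_e=M_e$ if $\chi=0$, and $N_e=[K]$ if $\chi=1$. Choose $f_e$ in (1) supported on $N_e$. Put $V=\max\{1,K\max_e\|f_e\|_\infty\}$ and $\Delta=V/\gamma$.

Each pair has a balance $\omega^e_t$, with $\omega^e_0=0$. The pair is *open* in round $t$ if $\omega^e_{t-1}>0$. In round $t$, draw independently a uniform $e_t\in E$, an action $a_t\sim q_t$, and $\zeta_t\sim\mathrm{Ber}(1/\sqrt{\gamma n})$. Then draw $s_t$ uniformly from $N_{e_t}$.

If $e_t$ is open and its first action is $a_t$, play $s_t$ when $\xi_t=1$, and a uniform action of $M_{e_t}$ when $\xi_t=0$. Otherwise play $a_t$. For every $e=(a,b)$, define
$$X_t^e=\frac{\xi_t}\gamma\,\mathbb 1\{e_t=e,\ a_t=a\}\,\theta_e|N_e|\,f_e\big(s_t,\Phi(s_t,x_t)\big),$$
$$\omega_t^e=\omega_{t-1}^e+X_t^e\,\mathbb 1\{\omega^e_{t-1}>0\}+2\Delta\xi_t\zeta_t.$$
The agent knows $X_t^e$ whenever $e$ is open, so it can compute the balances. It reports $Y=\sum_e(\omega_n^e)_+$.

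For fixed $e$, the variables $X_t^e$ are independent across rounds. They satisfy $|X_t^e|\le\Delta$ and $\mathbb E(X_t^e)^2\le V^2/\gamma$. By (1), their means are
$$g_t^e=\frac{\theta_e}{|E|}\,q_t(a)\big(\ell_t(a)-\ell_t(b)\big).$$

**Step 3: Proof of (P1).** The conditional expected gain in round $t$ is at least $\sum_{e\text{ open}}g_t^e-\chi\gamma$. Call a round with $\xi_t\zeta_t=1$ a *grant*, and let $N_g$ count the grants. Summing the updates gives
$$\mathbb E[\mathrm{Gain}]\ge\sum_e\mathbb E[\omega_n^e-2\Delta N_g]-\chi\gamma n.$$
A balance exceeds $-\Delta$ at all times, even before a round's grant is added. It stays at zero if $N_g=0$. Thus $\omega_n^e\ge(\omega_n^e)_+-\Delta N_g$. Since $\mathbb E[N_g]\le\sqrt{\gamma n}$,
$$\mathbb E[\mathrm{Gain}]\ge\mathbb E[Y]-3|E|V\sqrt{n/\gamma}-\chi\gamma n\ge\mathbb E[Y]-\varepsilon.$$
The same argument applies to a shortened window.

**Step 4: Proof of (P2).** We may assume $\mathrm{Adv}>0$. Apply (5) to the best action at outcome $x_t$, multiply by $q_t(a)$, and sum over $a$ and $t$. This shows that some $e$ has $\sum_tg_t^e\ge\mathrm{Adv}/H$.

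Let $\Sigma_t=\sum_{s\le t}X_s^e$. By (4), with probability at least $1-1/(8T)$,
$$\Sigma_n\ge\mathrm{Adv}/H-\mathcal O\big(V\sqrt{nL/\gamma}\big).$$
Let $r=\lceil\sqrt{\gamma n}\ln(8T)\rceil$, so that $r\Delta=\mathcal O(VL\sqrt{n/\gamma})$. It suffices to show that $Y\ge\Sigma_n-r\Delta$ with probability at least $1-1/(8T)$.

Condition on all draws except the $\zeta_t$. This fixes $(\Sigma_t)$, and we may assume $\Sigma_n\ge r\Delta$. For $1\le j\le r$, let
$$t_j=1+\max\{t\le n:\Sigma_t<j\Delta\}.$$
Then $j\Delta\le\Sigma_{t_j}<(j+1)\Delta$, so these rounds are distinct. Each has $X^e_{t_j}>0$, and hence $\xi_{t_j}=1$. With probability at least $1-1/(8T)$, some $t_j$ is a grant.

For that $j$, we have $\omega^e_{t_j}>\Delta$, and $\Sigma_t-\Sigma_{t_j}>-\Delta$ for all $t\ge t_j$. By induction on $t$, the pair stays open to the end. Therefore
$$Y\ge\omega_n^e>\Delta+\Sigma_n-\Sigma_{t_j}>\Sigma_n-r\Delta.\qquad∎$$

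## Appendix D: Proof of Theorem 5.1

For a price $\lambda>0$, let $\psi_\lambda(n)=\min_{\gamma\in[0,1]}\{\phi_d(n,\gamma)+\lambda\gamma n\}$. The choice $\gamma=\min\{1,(d/n)^{1/3}(\lambda+\chi)^{-2/3}\}$ shows that
$$\psi_\lambda(n)\le\min\{n,\sqrt{dn}\}+2\min\{n,(d\lambda)^{1/3}n^{2/3}\}+2\chi n^{2/3}.\tag{6}$$

**Step 1: Constructing the environments.** We define an i.i.d. environment $P_0$ and alternatives $P_j$, for any $\epsilon$ up to a small constant $\epsilon_0$.

For bandits, all losses are independent $\mathrm{Ber}(1/2)$ under $P_0$. Under $P_j$, for $j\in[K]$, arm $j$ has mean $1/2-\epsilon$.

For a finite game, the open simplex is connected and is covered by the closed cells of $\Pi$. Hence two distinct $a,b\in\Pi$ are both optimal at some interior point $\nu$. The vector $\boldsymbol\ell_b-\boldsymbol\ell_a$ is nonzero and orthogonal to $\nu$, so it is not constant. Choose $v$ with coordinate sum zero and $(\boldsymbol\ell_b-\boldsymbol\ell_a)\cdot v=1$. Let $P_0$ use $\nu$, and let the two alternatives use $\nu\pm\epsilon v$. Every action $c$ satisfies
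$$(\boldsymbol\ell_c-\boldsymbol\ell_a)\cdot(\nu+\epsilon v)+(\boldsymbol\ell_c-\boldsymbol\ell_b)\cdot(\nu-\epsilon v)\ge\epsilon.$$

In both constructions, every action is suboptimal by at least $\epsilon/2$ in at least half of the alternatives.

**Step 2: One segment with priced queries.** Consider any algorithm on $n$ rounds, and let $Q$ be its number of queries. By the chain rule, the divergence between its transcripts under $P_0$ and $P_j$, averaged over $j$, is $\mathcal O(\epsilon^2\mathbb E_0[Q]/d)$.

Let $F_j$ be the fraction of rounds in which it plays an action with gap at least $\epsilon/2$ under $P_j$. The average of $\mathbb E_0[F_j]$ is at least $1/2$. Pinsker's and Jensen's inequalities give a constant $C$ with
$$\operatorname{avg}_j\mathbb E_j[F_j]\ge\tfrac12-C\epsilon\sqrt{\mathbb E_0[Q]/d}.$$
So either $\mathbb E_0[Q]\ge d/(4C\epsilon)^2$, or the average regret under the alternatives is at least $\epsilon n/8$.

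Put prior mass $1/2$ on $P_0$, and spread the rest uniformly over the alternatives. Expected regret is nonnegative in each i.i.d. environment. We can now match each term of (6).

- With $\epsilon=\min\{\epsilon_0,\sqrt{d/n}/(5C)\}$, the first case is impossible because $Q\le n$. The regret is $\Omega(\min\{n,\sqrt{dn}\})$.
- With $\epsilon=\min\{\epsilon_0,(d\lambda/n)^{1/3}\}$, the regret plus $\lambda\mathbb E[Q]$ is $\Omega(\min\{n,(d\lambda)^{1/3}n^{2/3}\})$.
- If $\chi=1$, the minimax regret is $\Omega(n^{2/3})$ even with unlimited queries [13, Theorem 9]. Bounded values of $n$ are covered by the first item. The minimax theorem supplies a prior that forces this regret on every algorithm.

Choose the prior for the largest term of (6). For a constant $\eta\in(0,1]$, every algorithm then satisfies
$$\mathbb E[\text{regret}]+\lambda\mathbb E[Q]\ge\eta\,\psi_\lambda(n).\tag{7}$$

**Step 3: Summing over segments.** Draw the segments independently from these priors. The history before a segment is independent of its outcomes, so (7) applies to each segment. With $D(\lambda)=\sum_i\psi_\lambda(n_i)$, we obtain
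$$\mathbb E[\mathcal R_T(\mathcal P)]\ge\eta D(\lambda)-\lambda B.$$
The function $D$ is continuous and takes values in $[1,T]$. We may therefore choose $\lambda>0$ with $\lambda B=\eta D(\lambda)/2$. The expected regret is then at least $\eta D(\lambda)/2$.

Let $\gamma_i$ attain $\psi_\lambda(n_i)$. Then $\sum_i\gamma_in_i\le D(\lambda)/\lambda=2B/\eta$, so the rates $\eta\gamma_i/2$ respect the budget. This rescaling increases each $\phi_d$ by a factor of at most $\sqrt{2/\eta}$. Hence $\Psi_d(\mathbf n,B)\le\sqrt{2/\eta}\,D(\lambda)$, and some outcome sequence has
$$\mathcal R_T(\mathcal P)\ge(\eta/2)^{3/2}\,\Psi_d(\mathbf n,B).\qquad∎$$
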